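# One Gaussian Inequality for the Run Lengths of mSSA Change Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Alanqary, Alomar and Shah showed that their mSSA change point detector, run with threshold $h$, has mean time to false alarm $\exp(\Omega(h))$ and mean detection delay $O(h)$. We give a short proof of both bounds for the same algorithm, under the same hypotheses, and over the whole range of the drift parameter. The residual energy accumulated over a time interval is the squared norm of one Gaussian vector, whose covariance is bounded independently of the length of the interval. One exponential moment inequality, used with opposite signs, then reduces each bound to a geometric series.

## 1 Introduction

Online change point detection (CPD) must balance frequent false alarms against late detections. Alanqary, Alomar and Shah [1] quantify this balance for a detector based on multivariate singular spectrum analysis (mSSA). The detector learns a subspace from training data and feeds the energy of each sliding window outside that subspace into a cumulative sum (CUSUM) statistic. The analysis is complicated by the fact that windows of length $L$ overlap, so their scores are dependent.

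The proof in [1] splits the scores into $L$ subsequences of independent terms and then follows two separate routes. For false alarms, it computes and optimizes a moment generating function. For the delay, it tracks sub-exponential parameters, applies Bernstein's inequality, and reconciles its two regimes with a truncation time.

**Contribution.** We replace both routes by one inequality. Let $Q_I$ be the residual energy accumulated over a set $I$ of times. Conditionally on the training data,

$$\log \mathbb E\, e^{\theta Q_I}\le \frac{\theta\,\mathbb E Q_I}{1-2\sigma^2L\theta}\qquad\text{for every }\theta<\frac1{2\sigma^2L},$$

including negative $\theta$. Its proof uses a one-dimensional Gaussian integral and the fact that each observation belongs to at most $L$ windows. After that, only the means of the scores matter. No splitting, optimization, Bernstein inequality, martingale or overshoot estimate is needed.

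**Scope.** We prove Theorems 4.1–4.3 of [1] in the form derived in Appendix B of that paper: the false alarm bound is unconditional, and the delay bound is conditional on an accurate subspace estimate. The auxiliary Proposition 4.1 of [1], on the probability of an accurate estimate, rests on a perturbation inequality with an incorrect constant. We prove a replacement that suffices for the theorems. Remark 4.2 states the difference.

## 2 Problem Setup

We observe $\mathbf X(t)=\mathbf f(t)+\mathbf e(t)\in\mathbb R^N$ for $t\ge1$. The noise coordinates are independent $N(0,\sigma^2)$ variables, with $\sigma>0$. The deterministic signal $\mathbf f$ equals $\mathbf f_0$ before the change point $\tau$ and $\mathbf f_1$ from $\tau$ on. The first $T_0<\tau$ observations are the training data.

As in the proofs of [1], the window length $L=\sqrt{\min(N,T_0)\,T_0}$ is taken to be an integer. Put $M=NT_0/L$, so that $L\le\sqrt{NT_0}\le M$.

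Let $\mathbf X_t$ be the $L\times N$ matrix with rows $\mathbf X(t-L+1),\dots,\mathbf X(t)$. Define $\mathbf F_{0,t}$, $\mathbf F_{1,t}$ and $\mathbf e_t$ in the same way from $\mathbf f_0$, $\mathbf f_1$ and $\mathbf e$. The stacked Page matrix $\mathbf Z_X$ collects the columns of $\mathbf X_L,\mathbf X_{2L},\dots,\mathbf X_{\lfloor T_0/L\rfloor L}$. It has $L$ rows and at most $M$ columns, and it splits into signal and noise as $\mathbf Z_X=\mathbf Z_f+\mathbf E$. We write $\lambda_i(\cdot)$ for the $i$-th largest singular value.

We use only the following parts of the model and assumptions of [1].

**Assumption 2.1 (Low rank structure).** The columns of every $\mathbf F_{i,t}$ lie in a subspace $\mathbb L_i\subset\mathbb R^L$, for $i=0,1$. The space $\mathbb L_0$ has dimension $k$, with $1\le k<L$. Every $\mathbf F_{0,t}$ has rank at most $R_0$, and $\mathbf f_0$ is bounded.

**Assumption 2.2 (Signal strength).** With the positive model constants $K$ and $G_0$,

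$$\lambda_k(\mathbf Z_f)\ge \frac{K\sqrt{NT_0}}{\sqrt{R_0G_0}}=\frac{4\sigma\sqrt M}{q},\qquad\text{where } q:=\frac{4\sigma\sqrt{R_0G_0}}{K\sqrt L}.$$

Let the columns of $\mathbf U_0$, $\mathbf U_\perp$ and $\mathbf U_1$ be orthonormal bases of $\mathbb L_0$, $\mathbb L_0^\perp$ and $\mathbb L_1$. Set

$$\delta=\|\mathbf U_0^T\mathbf U_1\|_{op},\qquad \lambda_1^{\max,0}=\sup_{t>T_0}\lambda_1^2(\mathbf F_{0,t}),\qquad \lambda_1^{\min,1}=\inf_{t\ge T_0+L}\lambda_1^2(\mathbf F_{1,t}).$$

## 3 Algorithm

Let $\hat{\mathbf U}_0$ hold the top $k$ left singular vectors of $\mathbf Z_X$, and let $\hat{\mathbf U}_\perp$ hold the other $L-k$. Define the residual energies

$$Q(t)=\|\hat{\mathbf U}_\perp^T\mathbf X_t\|_F^2,\qquad Q_I=\sum_{t\in I}Q(t).$$

For a drift parameter $c\ge0$ and a threshold $h>0$, the CUSUM statistic and alarm time of [1] are

$$y(t)=\max_{T_0<j\le t}\ \sum_{i=j}^t\big(Q(i)-c\big),\qquad \hat\tau=\inf\{t>T_0:\ y(t)\ge h\}.$$

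The usual recursion with reset at zero computes $\max(y(t),0)$ and has the same alarm time.

## 4 Theoretical Analysis

Let $\mathcal F$ be the $\sigma$-field of the training data, and let $\epsilon=\|\hat{\mathbf U}_\perp^T\mathbf U_0\|_{op}\in[0,1]$ be the subspace error. The event used in [1] is $\mathcal E=\{\epsilon<q\}$. We work on the larger event

$$\mathcal G=\{\epsilon^2\le q\}\supseteq\mathcal E.$$

Both belong to $\mathcal F$. The average running lengths are

$$ARL_0=\mathbb E[\hat\tau-T_0\mid\tau=\infty],\qquad ARL_1=\mathbb E[\hat\tau-T_0\mid\tau=T_0+1,\ \mathcal E].$$

The conditions on $c$ in [1] involve the two levels

$$m_0=N(L-k)\sigma^2+qR_0\lambda_1^{\max,0},\qquad m_1=N(L-k)\sigma^2+(1-\delta-q)\lambda_1^{\min,1}.$$

For $\rho>0$ we write

$$\theta=\theta(\rho)=\frac{1-1/\rho}{2\sigma^2L},$$

which has the sign of $\rho-1$.

**Proposition 4.1 (Subspace estimation).** *We have $P(\mathcal G)\ge p>0$, where $p=1$ if $q\ge1$, and*

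$$p=1-\exp\Big(-2M\Big(\frac{2}{q+\sqrt q}-1\Big)^2\Big)\qquad\text{if }q<1.$$

*In particular, $p\ge1-\exp(-2\sqrt{NT_0})$ when $q\le3/8$.*

**Theorem 4.1 (False alarms).** *If $c>m_0$, there are constants $C_0,C_1>0$ such that $ARL_0\ge C_0e^{C_1h}$ for all $h>0$. Explicitly, for any $\rho\in(1,c/m_0)$,*

$$ARL_0\ge\frac{p\,\theta\,(c-\rho m_0)}{2}\,e^{\theta(h-h_0)},\qquad h_0=\frac{2\rho L\,(m_0+Nk\sigma^2)}{p}.$$

**Theorem 4.2 (Delay).** *Let $c<m_1$ and $\tau=T_0+1$. For any $\rho\in(c/m_1,1)$ and all $h>0$, almost surely on $\mathcal G$,*

$$\mathbb E[\hat\tau-T_0\mid\mathcal F]\le L+\frac{h+1/|\theta|}{\rho m_1-c}.$$

*Hence $ARL_1$ obeys the same bound.*

This is the bound $C_0+C_1h+C_2e^{-C_3h}$ of [1], with no need for the last term. For example, put $\omega=m_1-c$ and $\rho=(m_1+c)/(2m_1)$. Then

$$ARL_1\le L+\frac{2h}{\omega}+\frac{4\sigma^2L(m_1+c)}{\omega^2}.$$

**Theorem 4.3 (Feasibility).** *Let $\lambda_1^{\min,1}>0$. Some $c$ satisfies the conditions of both theorems if and only if*

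$$\delta<1-\Big(1+R_0\frac{\lambda_1^{\max,0}}{\lambda_1^{\min,1}}\Big)q.$$

**Remark 4.1 (Rates).** Nothing is lost in the dependence on $h$. The coefficient of $h$ in the delay bound [1, (52)] is at least $2/\omega$. Ours can be taken arbitrarily close to $1/\omega$.

The false alarm exponent in [1, (30), (34)] is $x^*/L$. There $u=1-2\sigma^2x^*\in(0,1)$ solves $cu^2=N(L-k)\sigma^2u+a$, with $a=qR_0\lambda_1^{\max,0}$. For $a>0$ this gives $cu>m_0$. Thus $\rho=1/u$ is admissible in Theorem 4.1, and it yields $\theta=x^*/L$.

Our prefactor differs from the one in [1]. The factor $e^{-\theta h_0}$ accounts for the first $L-1$ windows, which share noise with the training data. The proof in [1] treats that noise as independent of $\hat{\mathbf U}_\perp$.

**Remark 4.2 (The probability of $\mathcal E$).** Proposition 4.1 of [1] asserts that $P(\mathcal E)\ge1-2\exp(-2\sqrt{NT_0})$. Its proof uses $\epsilon\le\|\mathbf E\|_{op}/\lambda_k(\mathbf Z_f)$, which is false in general. For $\mathbf Z_f=\operatorname{diag}(1,0)$ and $\mathbf E=\operatorname{diag}(-0.6,0.6)$, the two sides are $1$ and $0.6$. We neither use nor prove that assertion.

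Our delay bound does hold with the probability asserted there when $q\le3/8$ or $q\ge1$. For intermediate $q$ we prove it with probability at least $p$. If $q$ is doubled in the definitions of $\mathcal E,\mathcal G,m_0,m_1$, which repairs the argument of [1], then the asserted probability holds for every $q$ (see Appendix B.2). Theorems 4.1–4.3 as stated above use the original $q$, without restriction.

## A Related Work

We discuss earlier work on the detector, on CUSUM with dependent scores, and on the Gaussian estimate behind our proof.

**Singular Spectrum Analysis.** SSA-based detection goes back to Moskvina and Zhigljavsky [7], whose asymptotic analysis already views the detection statistic as a quadratic form in the noise. The Page matrix version of mSSA is due to Agarwal, Alomar and Shah [2]. The detector, the levels $m_0$ and $m_1$, and the three theorems are due to [1]. We know of no other proof of these theorems. We keep from [1] the computation of the mean score and the idea of deriving $ARL_0$ from a uniform bound on the alarm probability at each time. Our perturbation bound is a special case of Wedin's theorem [11], and we include its proof.

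**CUSUM Tests with Dependent Scores.** The CUSUM rule is due to Page [9], and a union bound over its possible starting times is standard. Janson [5] developed renewal theory for stationary $m$-dependent sequences. Xie, Moustakides and Xie [12] analyze a window-limited CUSUM through a dependent version of Wald's identity and an overshoot bound.

More recently, Nie and Yue [8] obtained false alarm and delay bounds for overlapping windows. They also use interval sums, with finitely supported scores and an independent training sample. Stamatelis and Koutsopoulos [10] treat clipped errors under independence or martingale assumptions. These results do not apply directly here, since our scores are unbounded, nonstationary, and dependent on one another and on the training noise.

**Gaussian Quadratic Forms.** Lemma B.1 is a variant of the classical computation of Laurent and Massart [6]. For $\theta>0$ it also follows from Hsu, Kakade and Zhang [4, Remark 2]. We claim no novelty for the lemma. The simplification comes from stating it in terms of the mean alone, for both signs of $\theta$, and applying it to all windows at once.

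## B Proofs of Results in Section 4

### B.1 Helper Lemmas

**Exponential moments.** The first two lemmas handle all the dependence between windows.

**Lemma B.1.** *Let $Y$ be a Gaussian vector with any mean and with covariance $\preceq v\mathbf I$, where $v>0$. For $\rho>0$ and $\theta=(1-1/\rho)/(2v)$,*

$$\log\mathbb E\,e^{\theta\|Y\|^2}\le\theta\rho\,\mathbb E\|Y\|^2.$$

*Proof.* After a rotation, the coordinates of $Y$ are independent, and both sides are sums over coordinates. So it suffices to treat $Y\sim N(\mu,s)$ with $0\le s\le v$.

The number $1-2\theta s$ lies between $1$ and $1/\rho$, so $r=1/(1-2\theta s)$ is positive. Completing the square gives $\mathbb Ee^{\theta Y^2}=\sqrt r\,e^{\theta r\mu^2}$. Since $\log r\le r-1=2\theta rs$,

$$\log\mathbb Ee^{\theta Y^2}\le\theta r(s+\mu^2)\le\theta\rho\,(s+\mu^2).$$

The last step holds for either sign of $\theta$, because $\theta(\rho-r)=2\theta^2\rho r(v-s)\ge0$. □

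**Lemma B.2.** *For every finite set $I$ of times after $T_0$ and every $\rho>0$, with $\theta=\theta(\rho)$,*

$$\mathbb E[e^{\theta Q_I}\mid\mathcal F]\le\exp\big(\theta\rho\,\mathbb E[Q_I\mid\mathcal F]\big).\tag{1}$$

*Proof.* Stack the entries of the matrices $\hat{\mathbf U}_\perp^T\mathbf X_t$, $t\in I$, into a vector $Y$, so that $Q_I=\|Y\|^2$. Given $\mathcal F$, we have $Y=b+\mathbf Az$. Here $b$ and $\mathbf A$ are fixed, and $z\sim N(0,\sigma^2\mathbf I)$ lists the noise entries at times $T_0+1,\dots,\max I$.

Each entry of $z$ occurs in at most $L$ windows, and $\hat{\mathbf U}_\perp^T$ does not increase norms. Hence $\|\mathbf Az\|^2\le L\|z\|^2$ for every vector $z$. The conditional covariance of $Y$ is therefore $\sigma^2\mathbf A\mathbf A^T\preceq\sigma^2L\,\mathbf I$. Apply Lemma B.1 with $v=\sigma^2L$. □

**Means.** The square matrix $\hat{\mathbf U}_0^T\mathbf U_0$ and its transpose have the same least singular value. By Pythagoras,

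$$\epsilon^2=1-\lambda_k^2(\hat{\mathbf U}_0^T\mathbf U_0)=\|\mathbf U_\perp^T\hat{\mathbf U}_0\|_{op}^2.\tag{2}$$

**Lemma B.3.** *On $\mathcal G$, for every $t\ge T_0+L$,*

$$\mathbb E[Q(t)\mid\mathcal F]\le m_0\ \text{ if }\tau=\infty,\qquad \mathbb E[Q(t)\mid\mathcal F]\ge m_1\ \text{ if }\tau=T_0+1.$$

*Proof.* For these $t$, the noise $\mathbf e_t$ is independent of $\mathcal F$. Thus, with $i=0$ or $i=1$ respectively,

$$\mathbb E[Q(t)\mid\mathcal F]=N(L-k)\sigma^2+\|\hat{\mathbf U}_\perp^T\mathbf F_{i,t}\|_F^2.$$

The first claim follows because, on $\mathcal G$ and for every $t>T_0$,

$$\|\hat{\mathbf U}_\perp^T\mathbf F_{0,t}\|_F^2\le\epsilon^2\|\mathbf F_{0,t}\|_F^2\le qR_0\lambda_1^{\max,0}.\tag{3}$$

For the second claim, take unit vectors $w\in\mathbb L_1$ and $\hat u\in\operatorname{span}\hat{\mathbf U}_0$. By (2), some unit vector $u\in\mathbb L_0$ has $\langle\hat u,u\rangle^2\ge1-\epsilon^2$. The Gram matrix of $u,w$ has largest eigenvalue $1+|\langle u,w\rangle|\le1+\delta$, so

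$$\langle\hat u,u\rangle^2+\langle\hat u,w\rangle^2\le1+\delta.$$

Hence $\langle\hat u,w\rangle^2\le\delta+q$. Maximizing over $\hat u$ gives $\|\hat{\mathbf U}_0^Tw\|^2\le\delta+q$, and so $\|\hat{\mathbf U}_\perp^Tw\|^2\ge\max(1-\delta-q,0)$. Apply this to each column of $\mathbf F_{1,t}$, after scaling, and use $\|\mathbf F_{1,t}\|_F^2\ge\lambda_1^{\min,1}$. □

### B.2 Proof of Proposition 4.1

This is the only proof that quotes an outside result. By [3, Theorem II.13], an $m\times n$ matrix $\mathbf W$ of independent standard normal entries satisfies

$$P\big(\|\mathbf W\|_{op}\ge\sqrt m+\sqrt n+s\big)\le e^{-s^2/2}\qquad(s\ge0).$$

Put $\lambda=\lambda_k(\mathbf Z_f)$ and suppose that $\|\mathbf E\|_{op}<\lambda$. Write the top $k$ singular triplets of $\mathbf Z_X$ as $\mathbf Z_X\hat{\mathbf V}=\hat{\mathbf U}_0\hat{\mathbf S}$. The diagonal entries of $\hat{\mathbf S}$ are at least $\lambda-\|\mathbf E\|_{op}$. Since $\mathbf U_\perp^T\mathbf Z_f=0$, equation (2) gives

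$$\epsilon=\|\mathbf U_\perp^T\mathbf E\hat{\mathbf V}\hat{\mathbf S}^{-1}\|_{op}\le\frac{\|\mathbf E\|_{op}}{\lambda-\|\mathbf E\|_{op}}.$$

So for $r>0$ we have $\epsilon<r$ whenever $\|\mathbf E\|_{op}<\lambda r/(1+r)$. In particular $P(\mathcal E)>0$, and $ARL_1$ is well defined.

Both dimensions of $\mathbf E$ are at most $M$, and $\lambda\ge4\sigma\sqrt M/q$. Therefore

$$P(\epsilon\ge r)\le\exp\Big(-2M\Big(\frac{2r}{q(1+r)}-1\Big)^2\Big)\qquad\text{whenever }\frac{2r}{1+r}\ge q.\tag{4}$$

For $q<1$, take $r=\sqrt q$. For $q\ge1$, the event $\mathcal G$ is certain. Finally, $q\le3/8$ implies $q+\sqrt q\le1$, and $M\ge\sqrt{NT_0}$. □

To justify the doubling claim in Remark 4.2, take $r=2q$ in (4). This gives $P(\epsilon\ge2q)\le e^{-2M}$ when $q\le1/2$, and the event is empty when $q>1/2$. The theorems apply with $2q$ as well, because enlarging $q$ preserves the inequality $\lambda\ge4\sigma\sqrt M/q$.

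### B.3 Proof of Theorem 4.1

Here $\tau=\infty$, $\theta>0$, and $\gamma:=\theta(c-\rho m_0)>0$.

**Step I. Conditional run length.** Work on $\mathcal G$. Let

$$B=\sum_{T_0<t<T_0+L}\mathbb E[Q(t)\mid\mathcal F]$$

be the mean energy of the windows that overlap the training data. By Lemma B.3, every interval $I$ of $n$ times after $T_0$ has $\mathbb E[Q_I\mid\mathcal F]\le m_0n+B$.

An alarm at time $t$ requires $Q_I\ge h+c|I|$ for some interval $I$ ending at $t$. Markov's inequality, (1), and a union bound over $n=|I|$ give

$$P(\hat\tau=t\mid\mathcal F)\le\sum_{n\ge1}e^{\theta\rho(m_0n+B)-\theta(h+cn)}\le\frac{e^{-\theta(h-\rho B)}}{\gamma}=:\beta.$$

Thus $P(\hat\tau-T_0\le s\mid\mathcal F)\le\beta s$ for all real $s\ge0$, and

$$\mathbb E[\hat\tau-T_0\mid\mathcal F]\ge\int_0^{1/\beta}(1-\beta s)\,ds=\frac\gamma2\,e^{\theta(h-\rho B)}.$$

**Step II. Averaging over the training data.** By (3), on $\mathcal G$ we have $Q(t)\le2qR_0\lambda_1^{\max,0}+2\|\mathbf e_t\|_F^2$. Since $\mathbb E\|\mathbf e_t\|_F^2=NL\sigma^2$ and $\mathcal G\in\mathcal F$,

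$$\mathbb E[B\mathbf 1_{\mathcal G}]\le2L(m_0+Nk\sigma^2).$$

Proposition 4.1 then gives $\rho\,\mathbb E[B\mid\mathcal G]\le h_0$. By Jensen's inequality,

$$ARL_0\ge P(\mathcal G)\,\frac\gamma2\,\mathbb E\big[e^{\theta(h-\rho B)}\mid\mathcal G\big]\ge\frac{p\gamma}2\,e^{\theta(h-h_0)}.\qquad\square$$

### B.4 Proof of Theorem 4.2

Here $\theta<0$ and $g:=\rho m_1-c>0$. Work on $\mathcal G$. For $n\ge1$, let $I=\{T_0+L,\dots,T_0+L+n-1\}$. By Lemma B.3, $\mathbb E[Q_I\mid\mathcal F]\ge m_1n$.

If $\hat\tau-T_0\ge L+n$, then $y(\max I)<h$, and so $Q_I<h+cn$. Markov's inequality and (1) give

$$P(\hat\tau-T_0\ge L+n\mid\mathcal F)\le e^{\theta\rho m_1n-\theta(h+cn)}=e^{-|\theta|(gn-h)}.$$

Summing the tail probabilities, with the first $L$ bounded by one,

$$\mathbb E[\hat\tau-T_0\mid\mathcal F]\le L+\int_0^\infty\min\big(1,e^{-|\theta|(gs-h)}\big)\,ds=L+\frac{h+1/|\theta|}{g}.$$

Averaging over $\mathcal E\subseteq\mathcal G$ gives the bound on $ARL_1$. □

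### B.5 Proof of Theorem 4.3

Since $m_0>0$, a suitable $c$ exists exactly when $m_0<m_1$. This reads $qR_0\lambda_1^{\max,0}<(1-\delta-q)\lambda_1^{\min,1}$. Dividing by $\lambda_1^{\min,1}$ gives the stated condition. □
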